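\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\gsw}{\mathcal{G}_\sigma\mathcal{SW}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differential Privacy Separates Flows from Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every learnable family of distributions is privately learnable if running time is ignored. We show that this fails in polynomial time, and that the failure depends on the type of generative model. We exhibit a noisy periodic regression model that a one-layer generator learns efficiently to any accuracy in total variation. Under the learning with errors assumption, every polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that produces a single sample from $n$ records has error at least $1-n\delta-o(1)$, even when $\varepsilon$ is linear in the dimension. This is sharp: the best one can do is to publish a raw record with probability $n\delta$. In contrast, every family that is efficiently learnable by invertible flows is efficiently and privately learnable by flows. Under a standard assumption on bilinear groups, we also prove a lower bound in the Gaussian-smoothed sliced Wasserstein distance, for a family that a generator learns exactly from three records. Private generation can therefore be intractable even when generation without memorization is easy.
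\end{abstract}

\section{Introduction}

A generative model can reveal the records on which it was trained, and differential privacy (DP) is the standard protection against this \citep{dwork06}. The model may be a \emph{generator}, an arbitrary map from noise to samples, or a \emph{flow}, which moves particles along a learned drift. \citet{rakoto21} trained private generators with a smoothed sliced Wasserstein loss. \citet{sebag23} followed the gradient flow of the same loss, obtained better samples at equal privacy budgets, and suggested that flows are better suited to privacy. Their evidence for this comparison is experimental.

Statistical learnability does not distinguish the two designs. \citet{afzali26} recently turned every learner that is accurate in total variation into a private one, with a reduction that uses the densities of the learned distributions. A flow provides its density, whereas the density of a generator may be intractable. This leaves a computational question:

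\emph{Can every efficiently learnable family be learned efficiently and privately, and does the answer depend on whether the model is a flow or a generator?}

The classical hardness results for synthetic data \citep{dwork09,ullman11} do not answer it. Their records contain digital signatures, so no efficient algorithm can produce a new valid record, with or without privacy. They show that privacy is hard when memorization is unavoidable. Generative modeling starts from the opposite premise, that a model which generalizes can be trained.

We prove that this premise is insufficient for generators. Theorem~\ref{thm:main} gives a simple family that is efficiently learnable by generators, and privately learnable in exponential time, but from which no efficient private algorithm can draw even one good sample when $\delta=o(1/n)$. The bound covers all algorithms and all polynomial sample sizes. It follows from a general criterion, Theorem~\ref{thm:blind}, under which an efficient private output carries no efficiently verifiable information about the parameter. Theorem~\ref{thm:sliced} applies the criterion to the smoothed sliced Wasserstein distance. To our knowledge, these are the first superpolynomial separations between private and non-private learning of distributions by generators.

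For flows the premise is sufficient (Theorem~\ref{thm:flow}). The statistical content of this last statement is due to \citet{afzali26}. We include a short proof to identify the computational property of flows that it needs.

\textbf{Notations.}
We write $\TV$ for total variation distance, $\|x\|_{\mathbb T}$ for the distance from $x\in\mathbb R$ to $\mathbb Z$, and $\negl$ for a quantity that decays faster than every inverse polynomial in the dimension. An algorithm is \emph{efficient} if it runs in randomized polynomial time on every input. Real numbers are accessed through their binary digits, and time may be polynomial in the number of digits requested. Hardness assumptions refer to polynomial-size circuits. As usual, continuous variables in the reductions are sampled to polynomial precision, with negligible effect.

\section{Background and Related Work}

\subsection{Generators and Flows}\label{sec:models}

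A \emph{generator} is an efficient program that maps independent uniform and Gaussian variables to a sample. A \emph{flow} is a generator of the form
\begin{equation}\label{eq:flow}
X_0\sim\cN(0,I_d),\qquad X_{k+1}=X_k+h\,v_k(X_k),\qquad 0\le k<K,
\end{equation}
with output $X_K$. Here each $v_k$ is $C^1$, both $v_k$ and $\nabla v_k$ are efficiently computable, and $h\,\mathrm{Lip}(v_k)\le1/2$ by construction, as in \citet{behrmann19}. Each step can be inverted by fixed-point iteration, so the change of variables formula gives the log-density of $X_K$ efficiently.

We call a model \emph{tractable} if one can efficiently sample from it and efficiently evaluate the log-density of that same law, relative to a fixed reference measure. Flows are tractable. So is the law of the whole path of a stochastic flow
\begin{equation}\label{eq:sde}
X_0\sim\cN(0,I_d),\qquad X_{k+1}=X_k+h\,v_k(X_k)+\sqrt{2\lambda h}\,Z_{k+1},\qquad Z_{k+1}\sim\cN(0,I_d),
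\end{equation}
for any efficiently computable drift, since its density is a product of Gaussian densities. Diffusion models have this form, as does a sliced Wasserstein flow \citep{liutkus19,sebag23} whose stored drift is applied to a fresh particle.

\begin{definition}
A family of distributions is \emph{efficiently learnable by generators} (respectively, \emph{by flows}) if an algorithm, given $\gamma>0$ and $m(\gamma)$ i.i.d.\ records from any member $\nu$, outputs in time $\mathrm{poly}(d,1/\gamma)$ a model of that type whose law $\widehat\mu$ satisfies $\E\,\TV(\widehat\mu,\nu)\le\gamma$. It must output a model of that type on every input.
\end{definition}

The distinction between sampling from a learned distribution and evaluating it goes back to \citet{kearns94}. We also use the weaker loss of \citet{rakoto21},
\[
\gsw^2(\mu,\nu)=\int_{\mathbb S^{d-1}}\mathcal W_2^2\big(P^\theta_\#\mu*\cN(0,\sigma^2),\,P^\theta_\#\nu*\cN(0,\sigma^2)\big)\,\dd\theta,
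\]
where $P^\theta(x)=\ip{\theta}{x}$ and $\dd\theta$ is the uniform probability measure.

\subsection{Differential Privacy}

\begin{definition}
An algorithm $\cM$ on $n$ records is $(\varepsilon,\delta)$-DP if $\PP(\cM(D)\in E)\le e^\varepsilon\PP(\cM(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record.
\end{definition}

Write $\cM(\nu^n)$ for the output on $n$ i.i.d.\ records from $\nu$, or for its law. Following \citet{raskho21}, the \emph{sampling error} of an algorithm that outputs one point is $\TV(\cM(\nu^n),\nu)$. A private learner with expected error $\gamma$ yields a private sampler with error at most $\gamma$, so lower bounds for sampling apply to learning.

Efficient private learning has been separated from PAC learning \citep{bunzhandry16} and from online learning \citep{bun24}. Those results concern classifiers, and their non-private learners do not generate new examples. \citet{bun23} use rerandomizable encryption in the opposite direction, to build a task that is easy under DP and hard under replicability.

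\subsection{Hardness Assumptions}\label{sec:assumptions}

\textbf{Learning with errors (LWE).} Let $d$, $1/\alpha$ and the prime $q$ be polynomially bounded in $r$, with $\alpha q>2\sqrt r$. Let $C\in\mathbb Z_q^{d\times r}$ and $b\in\mathbb Z_q^r$ be uniform and $G\sim\cN(0,I_d)$. The assumption is that, given $C$, efficient tests distinguish $Cb/q+\alpha G \bmod 1$ from a uniform point of $[0,1)^d$ with only negligible advantage. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors \citep{regev09}.

\textbf{Symmetric external Diffie--Hellman (SXDH).} There are groups $\mathbb G_1,\mathbb G_2$ of prime order $q\in[2^r,2^{r+1}]$, with unique encodings of length $\mathrm{poly}(r)$, efficient operations and membership tests, and an efficient nondegenerate bilinear pairing $\mathsf e$, for which the following holds. Write $[a]_i$ for the $a$-th power of a fixed generating element of $\mathbb G_i$, coordinatewise for vectors. For $i=1,2$ and uniform $a,b,c\in\F_q$, efficient tests distinguish $[a,b,ab]_i$ from $[a,b,c]_i$ with only negligible advantage. We use SXDH only in Theorem~\ref{thm:sliced}.

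\section{The Computational Cost of Private Generation}

Section~\ref{sec:main} states the main result. Section~\ref{sec:blind} proves the general lower bound behind it, and Section~\ref{sec:flows} treats flows.

\subsection{A Generator with No Private Counterpart}\label{sec:main}

For $s\in\{0,1\}^d$, let $\nu_s$ be the law on $[0,1]^{d+2}$ of $(X,T,Y)$, where
\begin{equation}\label{eq:model}
X\sim\mathrm{Unif}[0,1)^d,\qquad T\sim\mathrm{Unif}(0,1/d],\qquad Y=\ip{s}{X}+TZ \bmod 1,
\end{equation}
and $X$, $T$ and $Z\sim\cN(0,1)$ are independent. This is a periodic neuron, as in \citet{song21}, in which each record reports its own noise level.

\begin{theorem}\label{thm:main}
The family $(\nu_s)$ has the following properties as $d\to\infty$.
\begin{enumerate}
\item[(a)] It is efficiently learnable by generators.
\item[(b)] For $\varepsilon\le1$ and $n\ge8d/\varepsilon$, an exponential-time $(\varepsilon,0)$-DP algorithm recovers $s$ with probability $1-o(1)$.
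\item[(c)] Assume LWE. If $n$ is polynomially bounded in $d$ and $\cM$ is efficient and $(\varepsilon,\delta)$-DP with $\varepsilon\le d/2$, then for uniform $s$,
\begin{equation}\label{eq:main}
\E_s\,\TV\big(\cM(\nu_s^n),\nu_s\big)\ \ge\ 1-n\delta-o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
\textbf{(a)} The generator adds a random subset of the least noisy records modulo one, and then adds fresh noise. It never finds $s$. This is the subset-sum rerandomization of \citet{regev09}.
\textbf{(b)} We apply the exponential mechanism to the $2^d$ candidates.
\textbf{(c)} Under LWE, the records can be replaced by records that reveal only $o(d)$ bits of $s$, and an observer who knows $s$ cannot tell. Theorem~\ref{thm:blind} then shows that the output of $\cM$ fits $s$ hardly more often than it fits an independent parameter. The full proof is in Appendix~\ref{app:main}.
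\end{proof}

The bound \eqref{eq:main} is attained. For $n\delta\le1$, publish a uniformly chosen record with probability $n\delta$, and a fixed point otherwise. This is $(0,\delta)$-DP and has sampling error at most $1-n\delta$. Raising $\varepsilon$ from $0$ to $d/2$ thus improves the best efficient error by only $o(1)$.

\subsection{A General Lower Bound}\label{sec:blind}

Let $s$ be uniform on a finite set $\Sigma$. Let $P_s$ and $U$ be laws of one record, efficiently samplable given $s$, with $U$ not depending on $s$. We assume that
\begin{equation}\label{eq:orth}
f_s:=\frac{\dd P_s}{\dd U}-1\quad(s\in\Sigma)\quad\text{are pairwise orthogonal in }L^2(U),\qquad\|f_s\|^2\le\chi .
\end{equation}

\subsubsection{The contribution of one record}

A private function of a single record says almost nothing about $s$. This is a version of the argument that parities cannot be learned from statistical queries or under local privacy \citep{blum94,kasi11}.

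\begin{lemma}\label{lem:one}
Let $K$ be an $(\varepsilon,\delta)$-DP algorithm on one record, with countably many outputs. Let $K_s$ and $K_0$ be its output laws under $P_s$ and $U$. For every nonempty $F\subseteq\Sigma$,
\[
\frac1{|F|}\sum_{s\in F}\TV(K_s,K_0)\le\delta+\sqrt{\frac{e^\varepsilon\chi}{|F|}} .
\]
\end{lemma}

\begin{proof}
Averaging the privacy inequality over a second record drawn from $U$ gives $K(E\mid z)\le e^\varepsilon K_0(E)+\delta$. For each output $o$, put $k_o(z)=\min\{K(o\mid z),e^\varepsilon K_0(o)\}$. Then
\[
\sum_o\big(K(o\mid z)-k_o(z)\big)\le\delta,\qquad \int k_o\,\dd U\le K_0(o),\qquad \|k_o\|^2\le e^\varepsilon K_0(o)^2 .
\]
Since $\int k_o\,\dd P_s=\int k_o\,\dd U+\ip{k_o}{f_s}$, the first two bounds give
\[
\TV(K_s,K_0)=\sum_o\big(K_s(o)-K_0(o)\big)_+\le\delta+\sum_o|\ip{k_o}{f_s}| .
\]
By the Cauchy--Schwarz and Bessel inequalities, the average of $|\ip{k_o}{f_s}|$ over $F$ is at most $\sqrt{\chi/|F|}\,\|k_o\|\le\sqrt{e^\varepsilon\chi/|F|}\,K_0(o)$. Sum over $o$.
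\end{proof}

\subsubsection{From one record to the dataset}

Lemma~\ref{lem:one} does not apply usefully to a whole dataset, because the other $n-1$ records typically determine $s$. This is how Theorem~\ref{thm:main}(b) succeeds. Against an efficient algorithm, however, we may temporarily replace those records by ones that leave $s$ undetermined.

\begin{definition}
A \emph{lossy simulation with $B$ values and error $\kappa$} consists of a random variable $C$ independent of $s$, a function $\Lambda=\Lambda(C,s)$ with at most $B$ values, and a random list $L$ of $n$ records, such that:
\begin{enumerate}
\item[(i)] the law of $L$ given $(C,s)$ depends only on $(C,\Lambda)$;
\item[(ii)] efficient tests that are given $s$ distinguish $L$ from a sample of $P_s^n$ with advantage at most $\kappa+\negl$.
\end{enumerate}
\end{definition}

Such simulations come from lossy trapdoor functions and leakage-resilient cryptography \citep{peikert08,goldwasser10}. The hybrid argument below resembles those for continual leakage \citep{brakerski10}. There the adversary receives a few bits about each copy of a key. Here the algorithm reads all the records in full, and only its output is constrained.

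\begin{theorem}\label{thm:blind}
Assume \eqref{eq:orth} and a lossy simulation with $B$ values and error $\kappa$, for a polynomially bounded $n$. For every efficient $(\varepsilon,\delta)$-DP algorithm $\cM$ and every efficient randomized test $\psi$ with values in $\{0,1\}$,
\[
\E\,\psi\big(s,\cM(P_s^n)\big)\le\E\,\psi\big(s,\cM(U^n)\big)+n\left(\delta+\sqrt{\frac{e^\varepsilon\chi B}{|\Sigma|}}+2\kappa\right)+\negl .
\]
\end{theorem}

\begin{proof}
The test reads polynomially many digits, so we may take the output of $\cM$ to be a finite string. Let $H_i$ be the experiment in which the first $i$ records come from $U$ and the others from $P_s$. It suffices to compare the acceptance probabilities in $H_{i-1}$ and $H_i$, and to sum over $i$.

In both experiments, replace records $i+1,\dots,n$ by the corresponding entries of $L$. The rest of each experiment can be run efficiently given $s$. By (ii), the two replacements cost at most $2\kappa+\negl$ in total.

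Now condition on $C$, $\Lambda$, $L$ and the first $i-1$ records. By (i), $s$ is conditionally uniform on the fiber $F=\{s':\Lambda(C,s')=\Lambda\}$. All records except the $i$-th are fixed, so $\cM$ is an $(\varepsilon,\delta)$-DP algorithm on that record. Given $s$, the record has law $P_s$ in one experiment and $U$ in the other. By Lemma~\ref{lem:one}, the conditional acceptance probabilities differ by at most $\delta+\sqrt{e^\varepsilon\chi/|F|}$.

For fixed $C$ there are at most $B$ fibers, and $F$ occurs with probability $|F|/|\Sigma|$. Hence $\E[1/|F|]\le B/|\Sigma|$, and Jensen's inequality completes the proof.
\end{proof}

The output $\cM(U^n)$ is independent of $s$. When the error term is small, Theorem~\ref{thm:blind} therefore rules out any dependence on $s$ that someone who knows $s$ could efficiently detect.

\subsection{Privacy Guarantee for Flows}\label{sec:flows}

With a flow, one can check whether a sample proposed by one model is also plausible under models trained on other records. We use this check within sample-and-aggregate \citep{nissim07}. The plan of drawing a private synthetic dataset and retraining on it is that of \citet{afzali26}.

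\begin{theorem}\label{thm:flow}
Suppose an efficient algorithm maps any $m$ records to a tractable model, whose expected TV distance to a law $p$ is at most $\gamma$ when the records are i.i.d.\ from $\nu$. Let $N\ge1$ and $\varepsilon,\delta,\beta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP algorithm on $km$ records, with
\[
k=O\!\left(\frac{\log(1/\beta)}{\varepsilon}\,\log\frac{\log(1/\beta)}{\varepsilon\delta}\right),
\]
whose output on i.i.d.\ records from $\nu$ is within $4N\gamma+\beta$ of $p^{N}$ in TV. Its running time is polynomial in $k$, $N$ and the costs of training and using the models.

In particular, every family that is efficiently learnable by flows is learnable by flows under $(\varepsilon,\delta)$-DP in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon,\log(1/\delta))$.
\end{theorem}

Put $R=\lceil8\log(2/\beta)\rceil$ and $a=\varepsilon/R$. Define $w(0)=0$ and $w(c)=\min\{1,e^{a(c-k/2)}\}$ for $c\ge1$. Choose an even $k\ge4$ of the stated order with $w(1)\le\min\{2/k,\delta/(2R)\}$. Convexity on $[1,k/2]$ gives $w(c)\le2c/k$ for all integers $c\ge0$.

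\begin{algorithm}[ht]
\caption{One private sample from tractable models.}\label{alg}
\begin{algorithmic}[1]
\STATE Train densities $q_1,\dots,q_k$ on disjoint blocks of $m$ records.
\FOR{$R$ independent trials}
\STATE Draw $j$ uniformly, then $y\sim q_j$, then $u\sim\mathrm{Unif}(0,q_j(y)]$.
\STATE Compute $c=c(y,u)=\#\{i:u\le q_i(y)\}$.
\STATE With probability $k\,w(c)/(4c)$, accept and return $y$.
\ENDFOR
\STATE Return a fixed point.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Replacing $q_j$ and $p$ by their $N$-fold products multiplies $\gamma$ by at most $N$. It thus suffices to analyze Algorithm~\ref{alg} for $N=1$. A proposal $(y,u)$ has density $c/k$, so accepted proposals have sub-probability density $w(c)/4$. Its total mass $A$ is at most $1/2$.

\textbf{Privacy.} Changing one record changes one density $q_j$. Marking the new quantities with primes,
\[
w(c)\le e^aw(c')+w(1)\,\mathbf 1\{u\le q_j(y)\}.
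\]
Events consisting of accepted proposals therefore satisfy the privacy inequality with parameters $(a,w(1)/4)$. By symmetry $A\ge e^{-a}A'-w(1)/4$. Since $A'\le1-A'$, this gives $1-A\le e^a(1-A')+w(1)/4$. Each trial is thus $(a,w(1)/2)$-DP, and by composition the algorithm is $(\varepsilon,\delta/4)$-DP.

\textbf{Accuracy.} Let $\Gamma=\frac1k\sum_j\TV(q_j,p)$ and $D=\{(y,u):0<u\le p(y)\}$. Then $\int_D(1-c/k)=\int_{D^c}c/k=\Gamma$. From $1-w(c)\le2(1-c/k)$ and $w(c)\le2c/k$ we get
\[
\|w(c)-\mathbf 1_D\|_1\le4\Gamma,\qquad|4A-1|\le2\Gamma .
\]
If $\Gamma\le1/4$, then $A\ge1/8$ and an accepted proposal is within $3\Gamma$ of the uniform law on $D$, whose first marginal is $p$. In all cases the error is at most $4\Gamma+e^{-R/8}$, which has mean at most $4\gamma+\beta/2$.

\textbf{Precision.} The variable $\log(u/q_j(y))$ has conditional density at most one. Making the comparisons to precision $\zeta$ on the logarithmic scale therefore changes the run with probability $O(Rk\zeta)$. Choose $\zeta$ so that this is below $\min\{\delta/8,\beta/2\}$. Both claimed guarantees then hold.

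\textbf{Learning.} To reach accuracy $\gamma$, take $N=m(\gamma/2)$ and $\beta=\gamma/4$, and train the $k$ flows to accuracy $\gamma/(16N)$. The private sample is within $\gamma/2$ of $\nu^N$. Running the non-private learner on it is post-processing and has expected error at most $\gamma$.
\end{proof}

For stochastic flows \eqref{eq:sde}, take $p$ to be the path law of a target flow with drift $v^\star$. By the chain rule and Pinsker's inequality, the hypothesis holds whenever
\[
\frac h{8\lambda}\sum_{k<K}\E\,\|v_k(X_k)-v_k^\star(X_k)\|^2\le\gamma^2,
\]
where $(X_k)\sim p$ is independent of the learned drift $v$. This is the usual drift or score matching error. For stochastic flows, accuracy of the final law alone is not covered.

\section{Comparison in the Smoothed Sliced Wasserstein Distance}

A sampler that fails in total variation might still succeed in the much weaker distance $\gsw$. The next theorem excludes this for a second family, whose non-private generator is exact.

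\begin{theorem}\label{thm:sliced}
Assume SXDH with parameter $r$. There is a finite family $(\nu_\omega)$ of distributions on $\{0,1\}^d$, with $r\le d\le\mathrm{poly}(r)$, such that:
\begin{enumerate}
\item[(a)] From three records, an efficient algorithm builds a generator whose law is exactly $\nu_\omega$ with probability at least $1-2^{1-r}$.
\item[(b)] Let $n$ be polynomially bounded and $\varepsilon\le r/2$. Suppose an efficient $(\varepsilon,\delta)$-DP algorithm maps $n$ records to a generator, or a finite set of particles, with law $\widehat\mu$ on $[0,1]^d$. For uniform $\omega$, i.i.d.\ records from $\nu_\omega$ and every $\sigma\ge0$,
\[
\E\,\gsw(\widehat\mu,\nu_\omega)\ \ge\ \frac{c_0\,(1-n\delta-\negl)}{d^3(\sqrt d+\sigma)^3},
\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
\textbf{(1)} A record is a random vector of a hidden subspace, written in the exponent. Random combinations of a basis give exact fresh records. \textbf{(2)} Theorem~\ref{thm:blind} shows that an efficient private algorithm cannot output a nonzero vector of the subspace. \textbf{(3)} The pairing makes membership publicly checkable, and we express the check as a quartic polynomial whose mean is controlled by $\gsw$. The full proof is in Appendix~\ref{app:sliced}.
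\end{proof}

For $\delta=o(1/n)$ and polynomially bounded $\sigma$, the lower bound is a fixed inverse polynomial in $d$, and no polynomial amount of data lowers it. Yet, outside an event of probability $2^{1-r}$, the law of the samples in (a) does not depend on which records were drawn. The obstacle is that DP must also hold on atypical datasets, which an efficient algorithm cannot tell from typical ones.

\section{Conclusion}

Efficient learnability by flows survives the requirement of differential privacy. Under standard assumptions, efficient learnability by generators does not, and the equivalence between private and non-private learnability has no general polynomial-time version.

This is the precise sense in which flows are better suited to privacy. We do not claim that they learn more families: every flow is a generator, and Theorems~\ref{thm:main} and~\ref{thm:flow} imply that, under LWE, flows cannot efficiently learn \eqref{eq:model} even without privacy. Our examples rest on cryptographic hardness, so they do not explain the image experiments of \citet{sebag23}. Whether one-way functions alone suffice for the separation remains open.

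\subsubsection*{Broader Impact Statement}

This work is theoretical. It shows that the absence of memorization on typical data is neither a DP guarantee nor evidence that one can be added efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $s$ is an integer vector, $\ip{s}{x}\bmod1$ is well defined on the torus. We repeatedly use $\TV(\cN(\Delta,t^2),\cN(0,t^2))\le\min\{1,|\Delta|/t\}$.

\subsection{The Non-Private Generator}

Let $\gamma\le1/2$. For a small absolute constant $c>0$, put
\[
\eta=(c\gamma/d)^3,\qquad \ell=\big\lceil d\log_2(1/\eta)+2\log_2(1/\gamma)\big\rceil,\qquad m=\big\lceil4\ell/(d\eta\gamma)\big\rceil .
\]
Keep the first $\ell$ records with $T\le\eta$, and call them $(X_i,T_i,Y_i)$. In an infinite sample the expected wait for them is $\ell/(d\eta)$. By Markov's inequality, $m$ records suffice except with probability $\gamma/4$, and in that case we output a fixed generator. We analyze the learner on the infinite sample and add $\gamma/4$ to its error. The retained $X_i$ are independent and uniform.

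The generator draws $b\sim\mathrm{Unif}\{0,1\}^\ell$, $V\sim\mathrm{Unif}[0,\eta)^d$ and fresh $T,Z$ as in \eqref{eq:model}. It outputs $(X,T,Y)$ with
\[
X=\sum_{i\le\ell}b_iX_i+V\bmod1,\qquad Y=\sum_{i\le\ell}b_iY_i+TZ\bmod1 .
\]

\emph{Step (1): the noise.} We have $Y=\ip sX+\Delta+TZ\bmod1$, where $\Delta=\sum_ib_iT_iZ_i-\ip sV$ and $\E|\Delta|\le\eta(\ell+d)$. Condition on everything except $Z$. Deleting $\Delta$ changes the output law, in expected TV, by at most
\[
\E\min\{1,|\Delta|/T\}\le\E|\Delta|^{1/2}\;\E\,T^{-1/2}\le2\sqrt{d\eta(\ell+d)} .
\]
Since $\ell=O(d\log(d/(c\gamma)))$, this is $O(c\gamma)$, and it is at most $\gamma/4$ for small $c$. After the deletion, the law of $(T,Y)$ given $X$ is exactly that of \eqref{eq:model}.

\emph{Step (2): the law of $X$.} Let $\varphi=\eta^{-d}\mathbf 1_{[0,\eta)^d}$ on the torus. Given the training data, $X$ has density $\rho=2^{-\ell}\sum_b\varphi(\cdot-\sum_ib_iX_i)$. For $b\ne b'$, the point $\sum_i(b_i-b'_i)X_i$ is uniform, so the two corresponding translates of $\varphi$ have expected inner product $1$. For $b=b'$ the inner product is $\eta^{-d}$. Hence
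\[
\E\int(\rho-1)^2\le2^{-\ell}\eta^{-d}\le\gamma^2,
\]
and the expected TV distance from $\rho$ to the uniform law is at most $\gamma/2$.

The three errors sum to at most $\gamma$, and $m$ is polynomial in $d$ and $1/\gamma$. This proves (a).

\subsection{The Inefficient Private Learner}

By computing $y-\ip sx$ to finite precision, we obtain efficiently decidable sets $S_s$ of triples $(x,t,y)$ with
\[
\{\|y-\ip sx\|_{\mathbb T}\le d^{-1/2}\}\subseteq S_s\subseteq\{\|y-\ip sx\|_{\mathbb T}\le2d^{-1/2}\}.
\]
Under $\nu_s$ we have $|TZ|\le|Z|/d$, and $Y-\ip{s'}X$ is uniform modulo one for $s'\ne s$. Therefore
\begin{equation}\label{eq:sets}
\nu_s(S_s)\ge1-2e^{-d/2},\qquad\nu_s(S_{s'})\le4d^{-1/2}\quad(s'\ne s).
\end{equation}
Let $N_{s'}$ be the number of records in $S_{s'}$, and select $s'$ with probability proportional to $e^{\varepsilon N_{s'}/2}$. This is $(\varepsilon,0)$-DP \citep{mcsherry07}.

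By Markov's inequality, $N_s\ge3n/4$ with probability $1-o(1)$. Since $n\ge d$, the probability that $N_{s'}\ge n/2$ for some $s'\ne s$ is at most $2^d2^n(4d^{-1/2})^{n/2}\le(64d^{-1/2})^{n/2}=o(1)$. When neither failure occurs, a wrong parameter is selected with probability at most $2^de^{-\varepsilon n/8}\le(2/e)^d$. This proves (b).

\subsection{The Lower Bound}

\emph{Step (1): orthogonality.} Let $\tau=1/(nd^2)$, and let $P_s$ be $\nu_s$ conditioned on $T\ge\tau$. Then $\TV(P_s^n,\nu_s^n)\le n\tau d=1/d$. Under $U$, let $X,T,Y$ be independent and uniform on $[0,1)^d$, $[\tau,1/d]$ and $[0,1)$. The Fourier series of the wrapped Gaussian gives
\[
f_s(x,t,y)=\sum_{j\in\mathbb Z\setminus\{0\}}e^{-2\pi^2j^2t^2}\,e^{2\pi\mathrm ij(y-\ip sx)} .
\]
Distinct pairs $(j,s)$ give distinct characters of $(x,y)$, so the $f_s$ are orthogonal. Also $\|f_s\|^2\le\sum_{j\ne0}e^{-4\pi^2j^2\tau^2}\le1/\tau$. Thus \eqref{eq:orth} holds with $\chi=1/\tau$.

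\emph{Step (2): a lossy simulation.} We use the construction of \citet{goldwasser10} on the torus. Let $r=\lfloor\sqrt d\rfloor$ and $\alpha=\tau/(n^2d^2)$, and let $q$ be the least prime above $2\sqrt r/\alpha$. All these parameters are polynomially bounded in $r$. Draw $C\in\mathbb Z_q^{d\times r}$ uniformly and put $\Lambda=C^{\top}s\bmod q$. It takes at most $B=q^r=2^{o(d)}$ values.

For each record of $L$, draw fresh $b\sim\mathrm{Unif}(\mathbb Z_q^r)$, $G\sim\cN(0,I_d)$, $T\sim\mathrm{Unif}[\tau,1/d]$ and $Z\sim\cN(0,1)$, and set
\[
X=Cb/q+\alpha G\bmod1,\qquad Y=\ip{\Lambda}{b}/q+TZ\bmod1 .
\]
Property (i) holds by construction. For (ii), observe that $Y=\ip sX-\alpha\ip sG+TZ\bmod1$. Deleting $\alpha\ip sG$ from all $n$ records costs at most $\kappa:=n\alpha\sqrt d/\tau=1/(nd^{3/2})$ in TV. After this deletion, each record is generated from $s$ and $X$ exactly as under $P_s$. The $n$ vectors $X$ are independent of $s$. By LWE, applied once for each vector, they are indistinguishable from independent uniform vectors. This proves (ii).

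\emph{Step (3): the test.} Given $s$ and a point $z$, the test $\psi$ draws $J=\lceil d^{1/4}\rceil$ independent uniform parameters $s_1,\dots,s_J$. It accepts if $z$ lies in $S_s$ and in none of the $S_{s_j}$. For $z\sim\nu_s$, \eqref{eq:sets} gives
\[
\E\,\psi(s,z)\ge1-2e^{-d/2}-J(4d^{-1/2}+2^{-d})=1-o(1).
\]
If $z$ is independent of $s$, then $s,s_1,\dots,s_J$ are exchangeable given $z$, so $\E\,\psi(s,z)\le1/(J+1)$. This applies to $z=\cM(U^n)$.

\emph{Step (4): conclusion.} For $\varepsilon\le d/2$ we have $e^\varepsilon\chi B/2^d\le e^{-(\log2-1/2-o(1))d}$, which is negligible. Moreover $2n\kappa=2d^{-3/2}$. Theorem~\ref{thm:blind} and Step (1) give
\[
\E\,\psi\big(s,\cM(\nu_s^n)\big)\le\frac1d+\frac1{J+1}+n\delta+2d^{-3/2}+\negl=n\delta+o(1).
\]
For each $s$, the difference between the acceptance probabilities under $\nu_s$ and under $\cM(\nu_s^n)$ is at most their TV distance. Averaging over $s$ proves \eqref{eq:main}.\qed

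\section{Proof of Theorem~\ref{thm:sliced}}\label{app:sliced}

We first show that $\gsw$ controls moments of low degree. In this appendix, $C_1,C_2,\dots$ are absolute constants.

\begin{lemma}\label{lem:moments}
Let $\mu,\nu$ be probability measures on $[0,1]^d$, and let $g$ be a monomial of degree at most four with coefficient one. Then
\[
\Big|\int g\,\dd(\mu-\nu)\Big|\le C_1d^2(\sqrt d+\sigma)^3\,\gsw(\mu,\nu).
\]
\end{lemma}

\begin{proof}
For $1\le j\le4$, let $M_j=\int x^{\otimes j}\,\dd(\mu-\nu)$. It suffices to bound the Frobenius norm of this symmetric tensor. For $G\sim\cN(0,I_d)$, the degree-$j$ Hermite component of $\ip{M_j}{G^{\otimes j}}$ has squared norm $j!\|M_j\|^2$. Since $\E\|G\|^{2j}\le(d+6)^4$, polar coordinates give
\begin{equation}\label{eq:tensor}
\|M_j\|^2\le(d+6)^4\int_{\mathbb S^{d-1}}\ip{M_j}{\theta^{\otimes j}}^2\,\dd\theta .
\end{equation}
For $Z\sim\cN(0,1)$, the real polynomial $h_j(u)=\E(u+\mathrm i\sigma Z)^j$ satisfies $\E\,h_j(u+\sigma Z)=u^j$ and
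\[
|h_j(u)-h_j(u')|\le C_2(1+\sigma+|u|+|u'|)^3|u-u'| .
\]
Let $(W,W')$ be an optimal coupling of the two smoothed projections in direction $\theta$. Both variables have $L^6$ norm at most $\sqrt d+2\sigma$. By Cauchy--Schwarz,
\[
|\ip{M_j}{\theta^{\otimes j}}|=|\E\,h_j(W)-\E\,h_j(W')|\le C_3(\sqrt d+\sigma)^3\big(\E|W-W'|^2\big)^{1/2}.
\]
Substitute this in \eqref{eq:tensor}.
\end{proof}

\emph{Step (1): the family.} Let $\omega=(s,t,u)\in\F_q^3\times\F_q\times\F_q^3$, with public key $\mathsf{pk}=[t,u]_2$. A raw record consists of $\mathsf{pk}$ and $[a,y,y']_1$, where $a$ is uniform in $\F_q^3\setminus\{0\}$ and
\begin{equation}\label{eq:record}
y=\ip sa,\qquad y'=ty+\ip ua .
\end{equation}
Call $[a,y,y']_1$ \emph{valid} if $a\ne0$ and the second equation holds. Validity can be checked from $\mathsf{pk}$ with the pairing. The component $y'$ is a proof of subspace membership in the style of \citet{kiltz15}.

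Fix a polynomial-size NAND circuit that takes a key and a candidate and checks group membership and validity. As in \citet{ullman11}, we put the verification into the record: $\nu_\omega$ is the law of the vector of all $d$ wire values of this circuit, inputs included, on a raw record.

The vectors $a$ of three independent records form a basis of $\F_q^3$ with probability at least $1-2/q$. The generator takes a linear combination of their $\mathbb G_1$ parts in the exponent, with a uniform nonzero coefficient vector, and evaluates the circuit. Since \eqref{eq:record} is linear, its law is then exactly $\nu_\omega$. This proves (a).

Now fix an algorithm as in (b). Draw one point from $\widehat\mu$, round its coordinates to bits, and read a candidate $[a,y,y']_1$ from the input wires. This procedure is efficient and $(\varepsilon,\delta)$-DP. We show that the candidate is valid for the true key with probability at most $n\delta+\negl$.

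\emph{Step (2): valid candidates with $y\ne\ip sa$.} Suppose these occur with probability $p_0$. Given a Diffie--Hellman challenge $[t,b,c]_2$, choose $s,v\in\F_q^3$ uniformly and compute $[u]_2=[v-ts]_2$. The parameter $(s,t,u)$ is uniform, and its records can be generated as $[a,\ip sa,\ip va]_1$ together with $\mathsf{pk}$. Run the procedure on them.

If the candidate is valid and $\Delta=y-\ip sa\ne0$, then $y'-\ip va=t\Delta$. We can therefore compute $[\Delta]_1$ and $[t\Delta]_1$. Accept exactly when this happens and
\[
\mathsf e([t\Delta]_1,[b]_2)=\mathsf e([\Delta]_1,[c]_2).
\]
This equality is equivalent to $c=tb$. The test has advantage $p_0(1-1/q)$, so $p_0$ is negligible by SXDH.

\emph{Step (3): valid candidates with $y=\ip sa$.} We apply Theorem~\ref{thm:blind} with $\Sigma=\F_q^3$. Let $P_s$ be the law of $[a,\ip sa]_1$ for uniform $a\in\F_q^3$, and let $U$ be uniform on $\mathbb G_1^4$. Allowing $a=0$ changes the law of the dataset by at most $nq^{-3}$. Here $f_s=q\,\mathbf 1\{y=\ip sa\}-1$. Two distinct hyperplanes of this form intersect in a set of $U$-measure $q^{-2}$, so \eqref{eq:orth} holds with $\chi=q$.

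For the lossy simulation, take $C=(1,c_2,c_3)$ with $c_2,c_3$ uniform, and $\Lambda=\ip sC$, so that $B=q$. The $i$-th record of $L$ is $[b_iC,b_i\Lambda]_1$ for a fresh uniform $b_i\in\F_q$. Property (i) is immediate. Applying the Diffie--Hellman assumption in $\mathbb G_1$ to each of the $2n$ entries $[b_ic_j]_1$ shows that the vectors $[b_iC]_1$ are indistinguishable from independent uniform vectors. The last component of each record is computable from these vectors and $s$. Hence (ii) holds with $\kappa=0$.

Consider the algorithm that chooses $(t,u)$ itself, extends each input $[a,y]_1$ by $\mathsf{pk}$, $[ty+\ip ua]_1$ and the wire values, and then runs our procedure. The extension acts on each record separately, so this algorithm is $(\varepsilon,\delta)$-DP. Let $\psi$ accept when the candidate consists of group elements with $a\ne0$ and $y=\ip sa$. This test is efficient given $s$, and it accepts a candidate independent of $s$ with probability at most $1/q$. By Theorem~\ref{thm:blind}, the probability in question is at most
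\[
nq^{-3}+q^{-1}+n\big(\delta+\sqrt{e^\varepsilon/q}\big)+\negl=n\delta+\negl,
\]
because $\varepsilon\le r/2$ and $q\ge2^r$.

\emph{Step (4): from validity to distance.} Index the gates by their input wires $i,j$ and output wire $k$, and define
\[
\Phi(x)=\sum_{i\le d}x_i^2(1-x_i)^2+\sum_{\text{gates}}(x_k-1+x_ix_j)^2+(1-x_{\mathrm{out}})^2+\sum_{\text{key wires }i}(x_i-\mathsf{pk}_i)^2 .
\]
This nonnegative quartic vanishes on the support of $\nu_\omega$, and the absolute values of its coefficients sum to $O(d)$.

If $x\in[0,1]^d$ and $\Phi(x)<10^{-4}$, every coordinate is within $0.02$ of a bit. After rounding, each constraint is an integer of absolute value at most $0.07$, and hence zero. The rounded point is then an accepting computation for the true key, so its candidate is valid. Steps (2) and (3) give
\[
\E\int\Phi\,\dd(\widehat\mu-\nu_\omega)\ge10^{-4}(1-n\delta-\negl).
\]
By Lemma~\ref{lem:moments}, the left side is at most $C_4d^3(\sqrt d+\sigma)^3\,\E\,\gsw(\widehat\mu,\nu_\omega)$. This proves (b).\qed

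\end{document}
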